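\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}\newcommand{\RR}{\mathbb R}\newcommand{\II}{\mathbb I}
\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}\newcommand{\cL}{\mathcal L}\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}\newcommand{\tr}{\operatorname{tr}}
\newcommand{\iid}{\mathrm{iid}}\newcommand{\adv}{\mathrm{adv}}\newcommand{\Est}{\mathsf{Est}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

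\title{The Minimax Regret of Every CDF Basis\\ in Contextual Online Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study contextual decision making in which the outcome distribution is an unknown infinite mixture of known cumulative distribution functions (CDFs), and utilities are Lipschitz functionals of that distribution. Hu, Ai, Bates and Simchi-Levi bounded the regret through the eigenvalues of a design operator, and asked for a minimax lower bound and for a treatment of adversarial contexts. We determine the minimax regret of \emph{each individual basis}, for i.i.d.\ and for oblivious adversarial contexts. With a bounded number of actions it is $\tilde\Theta(\sqrt{T\Gamma_T})$, where $\Gamma_T$ is given by a trace formula that combines the design operator with a Fisher information operator. No smoothness or eigendecay is assumed. The lower bound shows that, for every basis, some Lipschitz utilities are as hard to optimize as the whole CDF is to learn. It follows that eigenvalues do not determine regret: bases with identical design operators can have regret $\tilde\Theta(T^{1/2})$ and $\tilde\Theta(T^{3/4})$, and the same gap can separate i.i.d.\ from adversarial contexts. For linear outcomes with random coefficients in $\RR^d$, $d\ge2$, the formula gives the rate $\tilde\Theta(T^{(3d-3)/(4d-2)})$.
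\end{abstract}

\section{Introduction}
A decision maker (DM) who knows the outcome distribution of every action can optimize a mean, a risk measure or the value of a later test. Hu, Ai, Bates and Simchi-Levi \cite{HABS} built a general model on this observation. The outcome CDF is a mixture $\int\theta^*(w)\phi(x,a,w,\cdot)\,d\nu(w)$ of known basis functions, and the utility is a Lipschitz functional of it. When the eigenvalues of the design operators are dominated by a sequence with summable $\gamma$-th powers, they obtain regret $\tilde O(T^{(3\gamma+2)/(2\gamma+4)})$ for i.i.d.\ contexts. They leave open whether this is optimal and what happens for adversarial contexts.

The design operator measures how far a change of $\theta^*$ moves the CDF. With a scalar reward and Gaussian noise, the same operator measures how easily the change is detected. Here the two roles come apart, because a sample can expose a change that hardly moves the CDF. Even the best bound in terms of $\gamma$ may therefore be far from the truth for the basis at hand. We ask:
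\begin{center}
\textit{Given a CDF basis, what is the smallest regret that can be guaranteed for all Lipschitz utilities?}
\end{center}
We answer this question up to logarithmic factors when the number of actions is bounded.

Section~\ref{sec:model} defines the model and states the main theorem. Section~\ref{sec:reg} constructs batch and online regression oracles, and Section~\ref{sec:alg} turns them into a decision rule. Section~\ref{sec:lower} gives the lower bound and applications. The proofs are in the appendices.

\subsection{Related Works}
{\bf Contextual Bandits.}
Inverse gap weighting is due to Abe and Long \cite{AL}. It reduces contextual bandits to online \cite{FR} or offline \cite{SX} regression. Our analysis of it proceeds one context at a time, as in \cite{QZ}, and we obtain independence by layering the data, as in \cite{Auer}. For kernel bandits, regret $\tilde O(\sqrt{T\gamma_T})$ is attainable \cite{Valko}, where $\gamma_T$ is the information gain, and Ma and Scarlett \cite{MS} proved a matching lower bound for general kernels. This is the closest analogue of our theorem that we know. It concerns scalar rewards without contexts, where one operator suffices. The decision-estimation coefficient \cite{FKQR} applies much more widely, but its upper and lower bounds differ by an estimation term that can be polynomial in $T$ here. Risk-sensitive bandits under other structural assumptions are studied in \cite{SM,DBG}.

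{\bf Functional Regression.}
Linear regression of contextual CDFs was introduced by Zhang, Makur and Azizzadenesheli \cite{ZMA}, who proved minimax estimation rates in finite dimension. Convex duality characterizes the risk of estimating a scalar linear functional \cite{DL,PW1}, and it gives trace formulas for vector recovery in Gaussian noise \cite{JN,PWX}. Lemma~\ref{lem:dual} adapts this method to mixtures. Multiplicative perturbations of the mixing law, which we also use, appear in the lower bounds of \cite{PW2}. The idea of making a functional hard by placing randomly signed bumps on a packing goes back to Ibragimov, Nemirovski and Khasminskii \cite{INK}.

{\bf Online Allocation.}
Our online oracle spreads bias over directions as a load-balancing algorithm spreads jobs over machines \cite{AAFPW}. Resolvents are used for online allocation over the positive semidefinite cone in \cite{ESF}.

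\subsection{Our Contributions}
{\bf A characterization: The regret of every basis.}
Theorem~\ref{thm:main} expresses the minimax regret through one trace formula. The i.i.d.\ and adversarial versions differ only in the range of a sum. This answers the lower-bound question of \cite{HABS} basis by basis, and its adversarial question for oblivious adversaries.

{\bf A converse: Learning the whole CDF loses nothing.}
The algorithm estimates entire CDFs, although each decision depends on only a few numbers. We show that for every basis there are utilities for which nothing substantially better is possible. The main difficulty is that all contexts share one parameter, so an observation at one context may reveal the best action at any other.

{\bf New rates: Beyond eigendecay.}
The exponent in \cite{HABS} is not optimal for any $\gamma>0$ (Corollary~\ref{cor:eig}), and no function of the design operators can give the right exponent for all bases (Theorem~\ref{thm:sep}). We also find the exponent of the random coefficient model (Theorem~\ref{thm:rc}).

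{\bf Notation:} We write $[n]=\{1,\dots,n\}$, $\Lambda=\log(eT)$ and $\II_y=\mathbf 1\{y\le\cdot\}$. For operators, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order. The letters $c,C$ denote positive absolute constants that may change between lines. A tilde hides powers of $\Lambda$.

\section{Model Setup and the Design--Fisher Gain}\label{sec:model}
\subsection{Model Setup}
\paragraph{Functional Regression Model:}
Let $\cX$ be a context space, $\cA$ a set of at least two actions, and $(\Omega,\nu)$ a standard Borel probability space. Outcomes lie in a Borel set $S\subseteq\RR$ with a probability measure $m$, and $H=L^2(S,m)$. A \emph{basis} $\Phi$ is a jointly measurable family of CDFs $\phi(x,a,w,\cdot)$ of $S$-valued variables. Define $A_{x,a}:L^2(\nu)\to H$ by
\[A_{x,a}\theta=\int\theta(w)\phi(x,a,w,\cdot)\,d\nu(w).\]
The design operator of \cite{HABS} is $\cL^{x,a}=A_{x,a}^*A_{x,a}$. Let $\Theta_M$ be the set of probability densities with $\|\theta\|_{L^2(\nu)}\le M$. We make one assumption.

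\begin{assumption}
The basis is known. For some unknown $\theta^*\in\Theta_M$, the outcome of action $a$ in context $x$, conditionally on the past, has CDF $A_{x,a}\theta^*$.
\end{assumption}

\paragraph{Decision-Making Model:}
A \emph{task} consists of a context $x$, a nonempty set of at most $K$ available actions, and a $1$-Lipschitz utility $\cT_a:H\to\RR$ for each of them. In each of $T$ rounds the DM sees a task, plays an available action $a$, and observes its outcome. The regret of the round is $\max_{a'}\cT_{a'}(A_{x,a'}\theta^*)-\cT_a(A_{x,a}\theta^*)$.

Let $R_T^{\iid}(\Phi)$ be the infimum over algorithms of the largest expected total regret over $\theta^*\in\Theta_M$ and over distributions of i.i.d.\ tasks. Define $R_T^{\adv}(\Phi)$ in the same way for arbitrary task sequences. Such a sequence is fixed in advance, may depend on $\theta^*$, and is revealed one task at a time.

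A single functional $\cT$, as in \cite{HABS}, is a special case. Action-dependent utilities already occur in the hypothesis testing example of that paper. Some such freedom is needed in a lower bound for all bases, since a single functional has zero regret when all actions have the same law. We return to a single functional in Remark~\ref{rem:single}.

\subsection{The Design--Fisher Gain}
\begin{definition}
A \emph{tilt} is a density $\rho\in\Theta_2$ together with a measurable $f:\Omega\to\ell^2$ such that $\|f(w)\|\le1$ and $\int f\rho\,d\nu=0$. Draw $W\sim\rho$ and $Y\sim\phi(x,a,W,\cdot)$, and let $\bar f_{x,a}(Y)=\EE[f(W)\mid Y]$. Define
\[
J_{x,a}=\EE[\bar f_{x,a}(Y)\otimes\bar f_{x,a}(Y)],\qquad
B_{x,a}\xi=A_{x,a}(\rho\ip f\xi)=\EE[\II_Y\ip{\bar f_{x,a}(Y)}{\xi}].
\]
\end{definition}
In the submodel $\xi\mapsto\rho(1+\ip f\xi)$, the operator $J_{x,a}$ is the Fisher information at $0$ and $B_{x,a}^*B_{x,a}$ is the design operator. By Cauchy--Schwarz,
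\begin{equation}\label{eq:BJ}
B_{x,a}^*B_{x,a}\preceq J_{x,a},\qquad \tr J_{x,a}\le1 .
\end{equation}

A \emph{comparison} is a triple $z=(x,a,a')$ with $a\ne a'$. An \emph{observation} at $z$ is the result of a fair coin flip between $a$ and $a'$, together with an outcome of the selected action. Put
\[A_z=A_{x,a},\qquad B_z=B_{x,a},\qquad J_z=\tfrac12(J_{x,a}+J_{x,a'}).\]
For a list $z_t=(x_t,a_t,a'_t)$, $t\in[n]$, we abbreviate these to $A_t,B_t,J_t$. The two regimes are encoded by
\[\cS_t=[n]\quad(\iid),\qquad\qquad \cS_t=[t]\quad(\adv).\]

\begin{definition}[Design--Fisher gain]
In either regime,
\[
\Gamma_T=\sup\ \sum_{t=1}^n\tr(B_tP_tB_t^*),\qquad P_t=\Big(I+\sum_{s\in\cS_t}J_s\Big)^{-1},
\]
where the supremum is over all tilts and all lists of $n\le T$ comparisons.
\end{definition}
The gain is nondecreasing in $T$, and $\Gamma_T^{\iid}\le\Gamma_T^{\adv}$. A statement without superscripts applies to both regimes.

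\begin{theorem}[Main theorem]\label{thm:main}
For every basis and all $K\ge2$, $M\ge3$ and $T\ge1$, in both regimes,
\[
c\,\Lambda^{-3}\sqrt{T\Gamma_T}-1\ \le\ R_T(\Phi)\ \le\ C\,M\Lambda\sqrt{K(T\Gamma_T+1)} .
\]
In the i.i.d.\ regime the factor $\Lambda$ in the upper bound can be omitted.
\end{theorem}
The two inequalities are Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\section{Functional Regression and Oracle Inequality}\label{sec:reg}
\subsection{Functional Regression}
Fix comparisons $z_1,\dots,z_n$, $n\le T$, with independent observations $O_1,\dots,O_n$. A \emph{linear rule} for index $t$ consists of $h_{t,0}\in H$ and bounded measurable $H$-valued functions $h_{t,s}$, $s\in\cS_t$. Let $\EE_w$ denote expectation when the mixing law is the point mass at $w$, and set
\[
b_t(w)=\phi(x_t,a_t,w,\cdot)-h_{t,0}-\sum_{s\in\cS_t}\EE_wh_{t,s}(O_s),\qquad
v_t(w)=\sum_{s\in\cS_t}\EE_w\|h_{t,s}(O_s)\|^2 .
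\]
The \emph{bias operator} $X_t\succeq0$ on $L^2(\nu)$ is defined by $\ip\theta{X_t\theta}=\|\int b_t\theta\,d\nu\|^2$. Its trace is $\int\|b_t\|^2d\nu$.

The prediction of the rule omits the observation $O_t$:
\[\hat F_t=h_{t,0}+\sum_{s\in\cS_t\setminus\{t\}}h_{t,s}(O_s).\]
With the omitted term restored, the mean squared error is at most $\ip{\theta^*}{X_t\theta^*}+\ip{\theta^*}{v_t}$. The omitted term has second moment at most $\ip{\theta^*}{v_t}$. Hence
\begin{equation}\label{eq:risk}
\sum_t\EE\|\hat F_t-A_t\theta^*\|^2\le2M^2\Big\|\sum_tX_t\Big\|+4M\Big\|\sum_tv_t\Big\|_{L^2(\nu)} .
\end{equation}

\begin{lemma}\label{lem:dual}
Let $\beta=64\Gamma_T+1/T$. For every list of at most $T$ comparisons there are linear rules with
\[\Big\|\sum_tX_t\Big\|+\Big\|\sum_tv_t\Big\|_{L^2(\nu)}<\beta,\qquad \sum_t\tr X_t\le5T^2\beta .\]
\end{lemma}

\paragraph{Batch oracle.} The input is a list of $n<T$ entries. Each is a comparison with its observation, or a blank. Draw a uniformly random permutation of $[n+1]$ once. To predict at $z$, append $z$ to the list, apply the permutation and delete the blanks. Then take the rules of Lemma~\ref{lem:dual} for the i.i.d.\ regime and return the prediction $\hat F(z)$ at the position of $z$.\footnote{All choices of rules can be made measurably. Restrict to the countable family of step functions with rational breakpoints and values in a countable dense subset of $H$, and take the first choice that meets the required inequalities. This family approximates $X_t$ in trace norm and $v_t$ in $L^2(\nu)$.}

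\paragraph{Online oracle.} In the adversarial regime, the rules of Lemma~\ref{lem:dual} use only past observations, but choosing them requires the future comparisons. Algorithm~\ref{alg:online} avoids this. It keeps prices $Q_t$ and $q_t$ for bias and variance, and selects the cheapest rule. The selection is a convex program that does not involve the observations.

\begin{algorithm}[ht]
\caption{Online functional regression}\label{alg:online}
\begin{algorithmic}
\State Set $Q_0=0$, $q_0=0$ and $i_*=\lceil\log_4(13T^2)\rceil$.
\For{$t=1,2,\dots$}
\State Given $z_t$, choose a rule for index $t$ with $\|X_t\|\le\beta$ that minimizes, to within $1/(2T)$,
\[\Psi_t=\frac{\tr((I+Q_{t-1})X_t)}{5T^2\beta}+\frac{\ip{q_{t-1}}{v_t}}{\beta}+\frac{\|v_t\|^2}{2\beta^2}.\]
\State Predict $\hat F_t$, then store $z_t$ and $O_t$.
\State With $\mathsf R_t=\sum_{i=0}^{i_*}2^i(Q_{t-1}+4^iI)^{-1}$, set $Q_t=Q_{t-1}+\mathsf R_t^{-1}X_t\mathsf R_t^{-1}/(32\beta)$ and $q_t=q_{t-1}+v_t/\beta$.
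\EndFor
\end{algorithmic}
\end{algorithm}

For this oracle, $\hat F(z)$ denotes the prediction it would make if $z$ came next. Such a query does not change its state.

\subsection{Oracle Inequality}
\begin{theorem}\label{thm:oracle}
Let $\Est=4M^2\beta$ in the i.i.d.\ regime and $\Est=CM^2\Lambda^2\beta$ in the adversarial regime.
\begin{enumerate}
\item[(i)] If the $n$ entries and $z$ are i.i.d., the batch oracle satisfies $\EE\|\hat F(z)-A_z\theta^*\|^2\le\Est/(n+1)$, where a blank has loss zero.
\item[(ii)] For every fixed list of at most $T$ comparisons, the online oracle satisfies $\sum_t\EE\|\hat F_t-A_t\theta^*\|^2\le\Est$.
\end{enumerate}
\end{theorem}

\section{Algorithm}\label{sec:alg}
The algorithm has levels $j=1,\dots,j_*$, where $j_*=\lceil\log_2(T+1)\rceil$. Put $n_j=2^{j-1}$ and $\varsigma_j=\sqrt{Kn_j/\Est}$. Each level runs two copies of the oracle on the same observations, one for $(x,a,a')$ and one for $(x,a',a)$. We denote their predictions by $\hat F_j$ and $\hat F'_j$.

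For a task with context $x$, we define scores recursively, starting from $\hat\mu_1(a)=\cT_a(A_{x,a}\mathbf 1)$. Given $\hat\mu_j$, let $\hat a_j$ maximize it and let $\hat g_j(a)=\hat\mu_j(\hat a_j)-\hat\mu_j(a)$. For available $a\ne\hat a_j$, put
\begin{equation}\label{eq:igw}
p_j(a)=\frac1{K+\varsigma_j\hat g_j(a)},\qquad
\hat\mu_{j+1}(a)=\cT_a\big(\hat F_j(x,a,\hat a_j)\big)-\cT_{\hat a_j}\big(\hat F'_j(x,\hat a_j,a)\big).
\end{equation}
The action $\hat a_j$ receives the remaining probability and the score $\hat\mu_{j+1}(\hat a_j)=0$.

\begin{algorithm}[ht]
\caption{Decision making by comparisons}\label{alg:main}
\begin{algorithmic}
\State I.i.d.\ regime: the levels are consecutive epochs of length $n_j$, each with batch oracles.
\State Adversarial regime: each round independently gets level $j$ with probability $n_j/(2^{j_*}-1)$, and each level has online oracles.
\For{each round, with level $j$ and context $x$}
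\State Compute $\hat a_j$ and $p_j$ by \eqref{eq:igw}, and draw $a\sim p_j$.
\State If $a=\hat a_j$, play it. Batch oracles record a blank, and online oracles are not updated.
\State Otherwise play $a$ or $\hat a_j$ by a fair coin, and give the observation to the two oracles of level $j$.
\EndFor
\end{algorithmic}
\end{algorithm}

The coin flip ensures that an action is estimated only as accurately as its comparison with a rival requires, and that both actions supply information. This is why the gain is defined through pairs.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} has expected regret at most $C(1+\sqrt{KT\,\Est})$.
\end{theorem}

\section{Lower Bound and Applications}\label{sec:lower}
\subsection{Minimax Lower Bound}
\begin{theorem}\label{thm:lower}
If $M\ge3$ and $T\Gamma_T\ge1$, then $R_T(\Phi)\ge c\Lambda^{-3}\sqrt{T\Gamma_T}$. This holds with two available actions per round and, in the i.i.d.\ regime, with a known task distribution.
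\end{theorem}
The proof extracts from the trace formula a family of perturbations that barely interfere with each other. Each perturbation writes a codeword into one CDF. The sign of the utility is a random function of that codeword, so guessing the better action is about as hard as decoding.

For $1<M<3$ the bound holds with an extra factor $\lambda=(M-1)/2$. Replace $\theta^*\in\Theta_3$ by $1-\lambda+\lambda\theta^*\in\Theta_M$, whose outcomes can be simulated from the original ones, and replace $\cT_a(F)$ by $\lambda\cT_a((F-(1-\lambda)A_{x,a}\mathbf 1)/\lambda)$.

Theorem~\ref{thm:upper} uses the oracles only through Theorem~\ref{thm:oracle}. So once $T\Gamma_T\ge C\Lambda^6$, no oracle, linear or not, satisfies those inequalities with $\Est<c\Lambda^{-6}\Gamma_T$. In this sense CDF regression and decision making have the same complexity for every basis.

\subsection{Applications}
\begin{corollary}\label{cor:eig}
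Suppose the eigenvalues of every finite average of design operators satisfy $\sum_k\lambda_k^\gamma\le s_0$. Then $\Gamma_T\le6\Lambda(s_0T^\gamma)^{1/(1+\gamma)}$, and the regret in both regimes is $\tilde O(T^{(2\gamma+1)/(2\gamma+2)})$.
\end{corollary}
The hypothesis follows from the $\gamma$-dominating eigendecay condition of \cite{HABS}, and it always holds with $\gamma=s_0=1$. The exponent is smaller than $(3\gamma+2)/(2\gamma+4)$ for every $\gamma>0$. It is the exponent that online ridge regression gives through \cite{FR}, and its proof discards the Fisher operator by using \eqref{eq:BJ}. The next two theorems show how much this can lose. In both, $K\ge2$ and $M>1$ are fixed.

\begin{theorem}\label{thm:sep}
There are three bases with the same design operators $\cL^{x,a}$ for all $x,a$, and with the following minimax regrets.
\[
\begin{array}{c|ccc}
&\Phi_1&\Phi_2&\Phi_3\\\hline
R_T^{\iid}&\tilde\Theta(T^{3/4})&\tilde\Theta(T^{1/2})&\tilde\Theta(T^{1/2})\\
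R_T^{\adv}&\tilde\Theta(T^{3/4})&\tilde\Theta(T^{3/4})&\tilde\Theta(T^{1/2})
\end{array}
\]
\end{theorem}

The loss also occurs in a classical model. In the \emph{random coefficient model} \cite{BH,HKM}, the context assigns an arbitrary unit vector $\mathbf v\in\RR^d$ to each action. The outcome is $\ip{\mathbf v}W$, where $W$ is drawn afresh from an unknown density on $\Omega=[-\frac12,\frac12]^d$. We take $\nu$ uniform on $\Omega$ and $m$ uniform on $[-\sqrt d/2,\sqrt d/2]$. For the mean utility this is a $d$-dimensional linear bandit, with regret $\tilde O(\sqrt T)$.

\begin{theorem}\label{thm:rc}
For fixed $d\ge2$, the random coefficient model has minimax regret $\tilde\Theta\big(T^{\frac{3d-3}{4d-2}}\big)$ in both regimes. The hypothesis of Corollary~\ref{cor:eig} fails for all $\gamma\le d/(d+1)$.
\end{theorem}
In the plane, all Lipschitz utilities can therefore be optimized with regret $\tilde O(\sqrt T)$, while Corollary~\ref{cor:eig} gives at best $T^{7/10}$. From dimension three on, general utilities are polynomially harder than the mean.

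\section{Conclusion and Discussion}
The regret of a CDF basis depends on how far a perturbation moves the CDF and on how visible it is in a sample. The design--Fisher gain combines the two and determines the minimax regret up to logarithms. Three questions remain.

\paragraph{Many actions:} Our bounds differ by a factor $M\sqrt K$ besides the logarithms. We do not determine the dependence on $K$ or $M$ for each basis.

\paragraph{Adaptive adversaries:} The online oracle needs comparisons that do not depend on its own observations. Our upper bound does not cover tasks chosen in response to past outcomes.

\paragraph{Computation:} The oracles solve convex programs over function spaces and need $\Gamma_T$, or an upper bound to use in its place. We make no claim about running time.

\appendix
\section{Useful Math Theorems}
\begin{theorem}[Minimax theorem \cite{Fan}]\label{thm:fan}
Let $h$ range over a convex set, and let $y$ range over a compact convex subset of a Hausdorff topological vector space. If a real function $\Psi(h,y)$ is convex in $h$, and concave and upper semicontinuous in $y$, then $\inf_h\sup_y\Psi=\sup_y\inf_h\Psi$.
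\end{theorem}

\begin{lemma}\label{lem:res}
If $Y\succeq I$ and $Z\succeq0$ are bounded operators, then
\[(Y+Z)^{-1}Z(Y+Z)^{-1}\preceq Y^{-1}-(Y+Z)^{-1}\preceq Y^{-1}ZY^{-1}.\]
If also $Z\preceq Y$, the middle term is at least $\frac12Y^{-1}ZY^{-1}$.
\end{lemma}
\begin{proof}
Conjugation by $Y^{1/2}$ reduces the claims to $Y=I$. They then read $\frac{x}{(1+x)^2}\le\frac x{1+x}\le x$, and $\frac x{1+x}\ge\frac x2$ for $0\le x\le1$.
\end{proof}

\begin{lemma}\label{lem:code}
For each $D\ge1$ there is a set $\cC\subseteq\{\pm1\}^D$ with Hamming distances at least $D/4$ and the following property. Let $e$ be uniform on $\cC$, let the mutual information satisfy $\mathrm I(e;Z)\le D/48$, and let $\chi:\cC\to\{\pm1\}$ be uniformly random and independent of $(e,Z)$. Then every guess of $\chi(e)$ from $(Z,\chi)$ is wrong with probability at least $1/15$.
\end{lemma}
\begin{proof}
The Gilbert--Varshamov bound gives $|\cC|\ge\exp(D/8)$, and in particular $|\cC|\ge2$. The binary relative entropy satisfies $\mathrm{kl}(\frac34\|\frac1n)\ge\frac16\log n$ for all integers $n\ge2$. This is a direct check for $n=2$, and for $n\ge3$ the left side exceeds $\frac34\log n-0.57$. By data processing, $e$ can be recovered from $Z$ with probability at most $3/4$. So the posterior $\pi$ of $e$ given $Z$ has $\EE\max_{e'}\pi(e')\le3/4$. The best correlation of a guess with $\chi(e)$ is
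\[\EE\Big|\sum_{e'}\pi(e')\chi(e')\Big|\le\Big(\EE\sum_{e'}\pi(e')^2\Big)^{1/2}\le\sqrt{3/4}.\]
Finally, $(1-\sqrt{3/4})/2>1/15$.
\end{proof}

\section{Proofs in Section~\ref{sec:reg}}
\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The sum $\|\sum X_t\|+\|\sum v_t\|$ is the supremum of
\[\sum_t\big(\tr(QX_t)+\ip q{v_t}\big)\]
over $Q\succeq0$ with $\tr Q\le1$ and $q\ge0$ with $\|q\|\le1$. These sets are weak-$*$ compact. The expression is linear and continuous on them, and it is convex in the rules. By Theorem~\ref{thm:fan}, it suffices to make it at most $64\Gamma_T$ for each fixed $(Q,q)$.

Write $Q=\sum_iu_i\otimes u_i$, $u=(u_i)_i$ and $r(w)=\|u(w)\|_{\ell^2}$, so that $\|r\|_{L^2(\nu)}\le1$. Let $\rho=(2+r+q)/Z$, where $Z\in[2,4]$ makes $\rho$ a density. Let $\bar u=Z^{-1}\int u\,d\nu$ and $f=\frac12(u/(Z\rho)-\bar u)$. Then $(\rho,f)$ is a tilt and $u=Z\rho(2f+\bar u)$.

Take $h_{t,0}=A_t\rho$ and $h_{t,s}(O_s)=B_tP_t\bar f_s(O_s)$, where $\bar f_s(O_s)$ is the conditional mean of $f(W)$ given $O_s$ under $\rho$. Then $\int b_t\rho\,d\nu=0$, and
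\[\int b_t\,\rho\ip f\xi\,d\nu=B_t\xi-B_tP_t\sum_{s\in\cS_t}J_s\xi=B_tP_t\xi .\]
Therefore $\tr(QX_t)=4Z^2\tr(B_tP_t^2B_t^*)$. Also
\[\ip q{v_t}\le Z\ip\rho{v_t}=Z\tr\big(B_t(P_t-P_t^2)B_t^*\big).\]
The two add up to at most $64\tr(B_tP_tB_t^*)$, which proves the first claim.

For the second, split $b_t$ into its $\nu$-mean and its fluctuation. This gives
\[\tr X_t\le\ip{\mathbf 1}{X_t\mathbf 1}+\int\|b_t+h_{t,0}\|^2d\nu\le\ip{\mathbf 1}{X_t\mathbf 1}+2+2T\int v_t\,d\nu .\]
For rules satisfying the first claim, the sum over $t$ is at most $\beta+2T+2T\beta\le5T^2\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
(i) By exchangeability, the position of $z$ is uniform given the permuted list. Apply \eqref{eq:risk} and Lemma~\ref{lem:dual} conditionally on that list.

(ii) We first show by induction that $\tr Q_t\le13T^2$ and $\|q_t\|\le4$. For $0\le x\le4^{i_*}$, let $i\ge0$ be least with $4^i\ge x$. Then $2^i/(x+4^i)\ge2^{-i-1}\ge(16(1+x))^{-1/2}$. So the induction hypothesis gives
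\begin{equation}\label{eq:R}
\mathsf R_s^{-2}\preceq16(I+Q_{s-1})\qquad(s\le t).
\end{equation}
Thus $2\tr(Q_s-Q_{s-1})\le\tr((I+Q_{s-1})X_s)/\beta$. The variance terms of $\Psi_s$ telescope, and we get
\[\sum_{s\le t}\Psi_s\ge\frac{2\tr Q_t}{5T^2}+\frac{\|q_t\|^2}2 .\]
The rules $(X_s^\circ,v_s^\circ)$ given by Lemma~\ref{lem:dual} for the whole list are feasible at every step. We have $Q_{s-1}\preceq Q_t$, $0\le q_{s-1}\le q_t$ and $\sum_s\|v_s^\circ\|^2\le\|\sum_sv_s^\circ\|^2$. Comparing with these rules gives
\[\sum_{s\le t}\Psi_s\le\frac12+1+\frac{\tr Q_t}{5T^2}+\|q_t\|+\frac12 .\]
Hence $\tr Q_t/(5T^2)+\frac12(\|q_t\|-1)^2\le\frac52$, which completes the induction. In particular $\|\sum_tv_t\|\le4\beta$.

Let $Z_t=Q_t-Q_{t-1}$ and $Y_{t,i}=Q_{t-1}+4^iI$. By \eqref{eq:R} and $\|X_t\|\le\beta$, we have $Z_t\preceq Y_{t,i}$. Cauchy--Schwarz and Lemma~\ref{lem:res} give
\[
\frac{X_t}{32\beta}=\mathsf R_tZ_t\mathsf R_t\preceq(i_*+1)\sum_i4^iY_{t,i}^{-1}Z_tY_{t,i}^{-1}\preceq2(i_*+1)\sum_i4^i\big(Y_{t,i}^{-1}-Y_{t+1,i}^{-1}\big).
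\]
Summing over $t$ yields $\|\sum_tX_t\|\le64(i_*+1)^2\beta$. Now apply \eqref{eq:risk}.
\end{proof}

\section{Proofs in Section~\ref{sec:alg}}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{One task.} Let $\mu(a)$ be the true utility and $g(a)=\max\mu-\mu(a)$. Define
\[
e_j(a)=\hat\mu_{j+1}(a)-\mu(a)+\mu(\hat a_j),\qquad \cE_j^2=\sum_ap_j(a)e_j(a)^2,\qquad
u_j=\max_a\big(|\hat g_j(a)-g(a)|-\tfrac12g(a)\big)_+ .
\]
Then $e_j(\hat a_j)=0$, $u_1\le2$ and $\frac12g-u_j\le\hat g_j\le\frac32g+u_j$. A round of level $j$ has conditional expected regret at most
\begin{equation}\label{eq:round}
g(\hat a_j)+\sum_{a\ne\hat a_j}p_j(a)g(a)\le4u_j+2K/\varsigma_j .
\end{equation}
With $y_j=u_j/20+K/(20\varsigma_j)+5\varsigma_j\cE_j^2$, the AM--GM inequality gives
\[
|e_j(a)|\le\cE_j\sqrt{K+\varsigma_j\hat g_j(a)}\le\frac{\hat g_j(a)+K/\varsigma_j}{20}+5\varsigma_j\cE_j^2\le\frac3{40}g(a)+y_j .
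\]
The score $\hat\mu_{j+1}$ equals $e_j-g$ up to an additive constant, and $\max(e_j-g)\in[-y_j,y_j]$. So $|\hat g_{j+1}-g|\le\frac3{40}g+2y_j$, and
\begin{equation}\label{eq:rec}
u_{j+1}\le u_j/10+K/(10\varsigma_j)+10\varsigma_j\cE_j^2 .
\end{equation}

\emph{Averaging.} In the i.i.d.\ regime, let a bar denote expectation over the data and a fresh task. In the adversarial regime, let it denote the expected average over the $T$ tasks, with the oracles in their state at the start of each round. We claim that $\overline{\cE_j^2}\le8\Est/n_j$ for $j<j_*$. Note that $e_j(a)^2$ is at most twice the sum of the squared errors of the two oracle copies.

In the i.i.d.\ regime, the entries of epoch $j$ are i.i.d.\ given the earlier epochs, and $n_j<T$. The claim follows from Theorem~\ref{thm:oracle}(i).

In the adversarial regime, condition on all level labels, on the seeds used to draw from the distributions $p_i$, and on all observations of levels below $j$. These do not depend on the observations of level $j$, and they determine its list of comparisons. By Theorem~\ref{thm:oracle}(ii), the sum of $e_j(a)^2$ over the draws made at level $j$ has expectation at most $4\Est$. That expectation equals $Tn_j(2^{j_*}-1)^{-1}\overline{\cE_j^2}$, and $T\le2^{j_*}-1\le2T$. The claim follows.

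Now \eqref{eq:rec} gives $n_{j+1}\bar u_{j+1}\le n_j\bar u_j/5+C\sqrt{Kn_j\Est}$, so $\sum_jn_j\bar u_j\le C(1+\sqrt{KT\Est})$. By \eqref{eq:round}, the total regret is at most $\sum_jn_j(4\bar u_j+2K/\varsigma_j)$, which obeys the same bound.
\end{proof}

\section{Proofs in Section~\ref{sec:lower}}
\subsection{Proof of Theorem~\ref{thm:lower}}
Fix a tilt and a list whose trace sum is at least $\Gamma_T/2$. We first reduce to finite rank. We have $\|\II_y-\II_{y'}\|^2=|m([y,\infty))-m([y',\infty))|$. So there is an orthogonal projection $\Pi$ on $H$, of rank at most $4T^2$, with $\|(I-\Pi)\II_y\|^2\le1/(4T^2)$ for all $y$. The squared Hilbert--Schmidt norm of $(I-\Pi)B_t$ is then at most $1/(4T^2)$. In this subsection we write $B_t$ for $\Pi B_t$. With this convention,
\[V:=\sum_t\tr(B_tP_tB_t^*)\ge\frac{\Gamma_T}2-\frac1{4T}\ge\frac{\Gamma_T}4\ge\frac1{4T}.\]

\begin{lemma}\label{lem:dir}
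There are a set $\cN\subseteq[n]$ of size $N$, an integer $D\ge1$, numbers $\alpha,\sigma>0$ with $\alpha\sigma^2\le1$ and $ND\sigma^2\ge cV/\Lambda^3$, and linear maps $G_t:\RR^D\to\ell^2$ for $t\in\cN$, such that
\begin{enumerate}
\item[(a)] $\sigma^{-1}B_tG_t$ is an isometry and $\|G_t\|\le1$;
\item[(b)] $\sum_{t\in\cN}G_tG_t^*\preceq3I/(\alpha\sigma^2)$;
\item[(c)] $\sum_{s\in\cS_t}\tr\big(G_t^*(J_s+\alpha B_s^*B_s)G_t\big)\le D$ for each $t\in\cN$;
\item[(d)] $\sum_{t\in\cN}\tr(G_t^*J_tG_t)\le2\alpha V$.
\end{enumerate}
\end{lemma}
Property (b) will let us superpose many perturbations. Property (c) limits their effect on other comparisons, and (d) limits what each reveals at its own comparison.

\begin{proof}
For $\alpha>0$ put
\[Z_s(\alpha)=J_s+\alpha B_s^*B_s,\qquad P_t(\alpha)=\Big(I+\sum_{s\in\cS_t}Z_s(\alpha)\Big)^{-1},\qquad V(\alpha)=\sum_t\tr(B_tP_t(\alpha)B_t^*).\]
For every $\alpha$ and $s$,
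\begin{equation}\label{eq:tele}
\sum_tP_t(\alpha)Z_t(\alpha)P_t(\alpha)\preceq I,\qquad
\sum_{t:\,s\in\cS_t}P_t(\alpha)Z_t(\alpha)P_t(\alpha)\preceq2P_s(\alpha).
\end{equation}
In the i.i.d.\ regime, all $P_t(\alpha)$ equal one operator $P$, and both sums are $P-P^2$. In the adversarial regime, the $t$-th term is at most $P_t(\alpha)$. By Lemma~\ref{lem:res} it is also at most $P_{t-1}(\alpha)-P_t(\alpha)$, where $P_0(\alpha)=I$. Telescoping gives \eqref{eq:tele}.

Since $\|B_s\|\le1$, we have $V(1/T)\ge V/2$. Since $t\in\cS_t$, we have $B_tP_t(\alpha)B_t^*\preceq I/\alpha$. So $V(\alpha)\le4T^3/\alpha\le V/4$ for $\alpha\ge64T^4$. Hence some $\alpha=2^i/T$ satisfies $V(\alpha)-V(2\alpha)\ge cV/\Lambda$. Fix it and set
\[\Delta_t=P_t(\alpha)-P_t(2\alpha).\]
Let $\mu_{t,1}\ge\mu_{t,2}\ge\cdots$ be the eigenvalues of $B_t\Delta_tB_t^*$. They are at most $1/\alpha$, and $\sum_{t,i}\mu_{t,i}\ge cV/\Lambda$.

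Nonnegative numbers $y_1\ge\dots\ge y_r$ satisfy $\max_iiy_i\ge\sum_iy_i/(1+\log r)$. Apply this to the numbers $\sum_t\mu_{t,i}$ to choose $D$, and then to the numbers $\mu_{t,D}$ in decreasing order. We obtain $\sigma$ and $\cN$ with $\mu_{t,D}\ge\sigma^2$ on $\cN$ and $ND\sigma^2\ge cV/\Lambda^3$.

For $t\in\cN$, let $E_t:\RR^D\to H$ have the top $D$ eigenvectors as columns, and let $\Sigma_t=\operatorname{diag}(\mu_{t,1},\dots,\mu_{t,D})$. Define
\[G_t=\sigma\Delta_tB_t^*E_t\Sigma_t^{-1}.\]
Then $B_tG_t=\sigma E_t$. The map $\Delta_t^{1/2}B_t^*E_t\Sigma_t^{-1/2}$ is an isometry, so $G_tG_t^*\preceq\Delta_t\preceq P_t(\alpha)$. This gives (a). It also gives $G_t^*P_t(\alpha)^{-1}G_t\preceq I$, and hence (c).

Next,
\[\sigma^2G_tG_t^*\preceq\Delta_tB_t^*B_t\Delta_t\preceq2P_t(\alpha)B_t^*B_tP_t(\alpha)+2P_t(2\alpha)B_t^*B_tP_t(2\alpha).\]
By the first part of \eqref{eq:tele}, the right side sums to at most $(2/\alpha+1/\alpha)I$. This is (b).

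Finally, Lemma~\ref{lem:res} gives $\Delta_t\preceq\alpha\sum_{s\in\cS_t}P_t(\alpha)B_s^*B_sP_t(\alpha)$. Exchanging sums and using the second part of \eqref{eq:tele},
\[
\sum_t\tr(\Delta_tJ_t)\le\alpha\sum_s\tr\Big(B_s\sum_{t:\,s\in\cS_t}P_t(\alpha)J_tP_t(\alpha)B_s^*\Big)\le2\alpha V(\alpha)\le2\alpha V .
\]
This gives (d).
\end{proof}

\paragraph{Step 1: the density.}
Let $\eta=1/2000$, let $c_1>0$ be a sufficiently small absolute constant, and put
\[k=\lceil\eta\alpha\sigma^2N\rceil\le T,\qquad \kappa^2=\frac{c_1N}{T\Lambda^3},\qquad \epsilon=\frac{\kappa\sigma\sqrt D}2 .\]
Take $\cC$ from Lemma~\ref{lem:code}. For $i\in[k]$, draw the following uniformly and independently: an index $t_i\in\cN$, a codeword $e_i\in\cC$, a mask $\zeta_i\in\{\pm1\}^D$, and a function $\chi_i:\cC\to\{\pm1\}$. The coordinatewise products $\omega_i=\zeta_i\odot e_i$ are independent uniform sign vectors. Put
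\[\xi=\sum_{i=1}^kG_{t_i}\omega_i,\qquad \xi'=\xi-G_{t_1}\omega_1 .\]
Let $g_\xi$ be $\kappa\ip f\xi$ clipped to $[-\frac14,\frac14]$. Define $\theta_\xi$ and $\delta_\xi$ by
\[\theta_\xi=\rho\Big(1+g_\xi-\int g_\xi\rho\,d\nu\Big)=\rho\big(1+\kappa\ip f\xi+\delta_\xi\big).\]
Then $\rho/2\le\theta_\xi\le3\rho/2$, so $\theta_\xi\in\Theta_3$. We set $\theta^*=\theta_\xi$.

We check that the clipping error $\delta_\xi$ is negligible. Fix $w$ and let $y=\|G_{t_1}^*f(w)\|^2\in[0,1]$. By (b), $k\EE y\le1+3\eta\le2$. Hence
\[\EE\exp(\pm\ip{f(w)}\xi)\le(\EE\exp(y/2))^k\le\exp(k\EE y)\le\exp(2).\]
Since $x_+^2\le\exp(x)$ and centering does not increase a second moment,
\[\EE\int\delta_\xi^2\rho\,d\nu\le15\kappa^2\exp(-1/(4\kappa)).\]
Now $\kappa\le\sqrt{c_1}/\Lambda$ and $\sigma^2D\ge c/(T^2\Lambda^3)$. So for small $c_1$,
\begin{equation}\label{eq:clip}
\EE\int\delta_\xi^2\rho\,d\nu\le\min\{4\eta\epsilon^2,\ \kappa^2/T\}.
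\end{equation}
The same holds for $\xi'$.

\paragraph{Step 2: the tasks.}
Task $i$ has the context and the two actions $a,a'$ of the comparison $z_{t_i}$. Its utilities are $\cT_{a'}=0$ and
\begin{align*}
\cT_a(F)&=\sum_{e\in\cC}\chi_i(e)\Big(\epsilon-\big\|\Pi F-o_i-\kappa B_{t_i}G_{t_i}(\zeta_i\odot e)\big\|\Big)_+,\\
o_i&=\Pi A_{t_i}\rho+\kappa\sum_{l:\,t_i\notin\cS_{t_l}}B_{t_i}G_{t_l}\omega_l .
\end{align*}
By (a), the centers of the bumps are at least $2\epsilon$ apart, so $\cT_a$ is $1$-Lipschitz.

Make $T$ independent uniform draws from $[k]$. In the i.i.d.\ regime, present the corresponding tasks in the order drawn. The sum in $o_i$ is then empty, so the task distribution does not involve the codewords and may be disclosed. In the adversarial regime, present the tasks in increasing order of $t_i$, breaking ties by the order drawn. In both cases we have a prior on admissible instances.

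Fix one of the $T$ draws. By symmetry we may condition on its being task $1$. We show that the round in which it is presented has expected regret at least $\epsilon/60$.

\paragraph{Step 3: the better action is determined by $\chi_1(e_1)$.}
The difference between $\Pi A_{t_1}\theta^*$ and the center belonging to $e_1$ is
\[\kappa\sum_{l\ne1:\,t_1\in\cS_{t_l}}B_{t_1}G_{t_l}\omega_l+\Pi A_{t_1}(\rho\delta_\xi).\]
By independence of the signs and (c), the first term has second moment at most $\kappa^2(k-1)D/(\alpha N)\le4\eta\epsilon^2$. By \eqref{eq:clip}, so does the second. Markov's inequality shows that the difference has norm at most $\epsilon/2$, except with probability $64\eta<1/30$. Outside this event, the utility of $a$ has sign $\chi_1(e_1)$ and absolute value at least $\epsilon/2$.

\paragraph{Step 4: the DM cannot predict $\chi_1(e_1)$.}
Let $\cG$ consist of the $T$ draws, the random seed of the DM, all $t_i$ and $\zeta_i$, and $(e_i,\chi_i)$ for $i\ne1$. In each round, generate independent outcomes for both actions. Let $\mathbf Y$ collect these outcomes over all rounds whose task $i$ has $t_i\in\cS_{t_1}$. These rounds include the current one and all earlier ones, and their offsets $o_i$ do not involve $e_1$. So the current action is a function of $(\cG,\mathbf Y,\chi_1)$. Moreover $\chi_1$ is independent of $(e_1,\cG,\mathbf Y)$, and $e_1$ is independent of $\cG$.

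The vector $\xi'$ is determined by $\cG$. Hence $\mathrm I(e_1;\cG,\mathbf Y)$ is at most the expected relative entropy of the law of $\mathbf Y$ under $\theta_\xi$ with respect to its law under $\theta_{\xi'}$. Bound the relative entropy of each outcome by the $\chi^2$ divergence, and use $\theta_{\xi'}\ge\rho/2$. The two outcomes of a round with task $i$ then contribute at most
\[8\kappa^2\ip{G_{t_1}\omega_1}{J_{t_i}G_{t_1}\omega_1}+8\int(\delta_\xi-\delta_{\xi'})^2\rho\,d\nu .\]
The numbers of occurrences of the tasks are independent of the variables of Step 1. In expectation, task $1$ occurs at most $2T/k$ times, and the others occur at most $T$ times in total. Use (d) for task $1$, (c) for the others, and \eqref{eq:clip}. This gives
\[
\mathrm I(e_1;\cG,\mathbf Y)\le8\kappa^2\Big(\frac{2T}k\cdot\frac{2\alpha V}N+\frac{TD}N\Big)+32\kappa^2\le C\kappa^2\Lambda^3\frac{TD}N=Cc_1D .
\]
The second inequality uses $k\ge\eta\alpha\sigma^2N$ and $V\le C\Lambda^3ND\sigma^2$. For small $c_1$, Lemma~\ref{lem:code} shows that the action disagrees with the sign $\chi_1(e_1)$ with probability at least $1/15$.

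With Step 3, the round has expected regret at least $(\frac1{15}-\frac1{30})\frac\epsilon2=\epsilon/60$. Finally,
\[\epsilon^2=\frac{c_1ND\sigma^2}{4T\Lambda^3}\ge\frac{c\,\Gamma_T}{T\Lambda^6}.\]
Summing over the $T$ draws proves the theorem. \qed

\begin{remark}[A single functional]\label{rem:single}
In the i.i.d.\ regime with $|\cA|=2$ and bounded $S$, the dependence of the utility on the task can be moved into the outcome. Append an interval to the right of $S$, and spread half of the mass of $m$ uniformly on it. Let each context carry a label that names, for each action, a law on this interval. With probability $1/2$, draw the outcome from that law, regardless of $w$. This changes $\Gamma_T$ by at most a constant factor. Staircases with $O(\Lambda)$ steps, indexed by a Gilbert--Varshamov code, give $2T$ label CDFs at mutual distance at least $c/\Lambda$. The at most $2T$ utilities of Step 2 are bounded by $\epsilon\le\sqrt{c_1}/\Lambda$. With distinct labels they therefore combine into one $C$-Lipschitz functional, which extends to the whole space. So for the labelled basis, the lower bound holds with a single known functional.
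\end{remark}

\subsection{Proofs of the Applications}
\begin{lemma}\label{lem:logdet}
Suppose $0\preceq Z_t\preceq J_{x_t,a_t}$, and let $\Pi$ be an orthogonal projection on $\ell^2$ of rank at most $k$. In both regimes,
\[\sum_t\tr(Z_tP_t)\le2k\Lambda+\sum_t\tr((I-\Pi)Z_t).\]
\end{lemma}
\begin{proof}
We have $P_t\preceq(I+\frac12\sum_{s\le t}Z_s)^{-1}$. By concavity of $\log\det$, the left side is at most $2\log\det(I+\frac12\sum_tZ_t)$. Fischer's inequality bounds the determinant by the product of the determinants on the ranges of $\Pi$ and $I-\Pi$. Use $\|\sum_tZ_t\|\le T$ on the first and $\log(1+x)\le x$ on the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eig}]
Let $U\xi=\rho\ip f\xi$, so that $\tr(U^*U)\le4$, and let $\cU=\sum_t\cL^{x_t,a_t}$. Apply Lemma~\ref{lem:logdet} with $Z_t=B_t^*B_t=U^*\cL^{x_t,a_t}U$. Take $\Pi$ to project onto the image under $U^*$ of the span of the top $k$ eigenfunctions of $\cU$. The trace sum is at most
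\[2k\Lambda+4\lambda_{k+1}(\cU)\le2k\Lambda+4T(s_0/(k+1))^{1/\gamma}.\]
Choose $k=\lfloor(s_0T^\gamma)^{1/(1+\gamma)}\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $\nu$ be uniform on $[0,1)$, $\cX=\{1,2,\dots\}$, $S=[0,3)$, and $m$ uniform on $[1,2)$. Let $d_x(w)$ be the $x$-th binary digit of $w$. For every action, the outcome given $(x,w)$ is
\[2d_x(w)\ \text{ in }\Phi_1,\qquad 2d_x(w)+2^{-x}\lfloor2^xw\rfloor\ \text{ in }\Phi_2,\qquad 2d_x(w)+w\ \text{ in }\Phi_3 .\]
On $[1,2)$ all three CDFs equal $1-d_x(w)$. So the design operators coincide and have rank one. Corollary~\ref{cor:eig} gives $\Gamma_T\le6\Lambda\sqrt T$ in all cases.

For the lower bounds, take $\rho=1$ and $f=k^{-1/2}(2d_i-1)_{i\le k}$ with $k=\lfloor\sqrt T\rfloor$. List the contexts $1,\dots,k$ in order, each $k$ times. At context $x$, the operator $B^*B$ has a single nonzero entry $1/(4k)$, in position $(x,x)$. The operator $J$ is diagonal, with entry $1/k$ in position $x$ for $\Phi_1$ and in positions $1,\dots,x$ for $\Phi_2$. So for $\Phi_1$ in both regimes, and for $\Phi_2$ in the adversarial regime, each of the $k^2$ terms is at least $1/(8k)$. Thus $\Gamma_T\ge k/8$ in these cases. The choice $k=1$ gives $\Gamma_T\ge1/8$ in all cases.

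For the remaining upper bounds, suppose $\cS_t$ contains $j$ indices $s$ with $J_s\succeq J_t$. Since $B_t$ has rank one and $B_t^*B_t\preceq J_t$ here, $\tr(B_tP_tB_t^*)\le1/j$. In $\Phi_3$ all $J_s$ are equal, so we may take $j=t$. In $\Phi_2$ the outcome reveals exactly the first $x$ digits, so $J$ increases with $x$. In the i.i.d.\ regime we may reorder the list by decreasing $x$ and again take $j=t$. In these cases $\Gamma_T\le\sum_{t\le T}1/t\le\Lambda$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rc}]
In this proof constants may depend on $d$, and a hat denotes the Fourier transform. Put $R_*=T^{1/(2d-1)}$. By Theorem~\ref{thm:main}, it suffices to show that $\Gamma_T=\tilde\Theta(R_*^{d-2})$. If $\int u\,d\nu=0$, Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\|A_{\mathbf v}u\|^2=\frac1{\pi\sqrt d}\int_0^\infty|\hat u(r\mathbf v)|^2\,\frac{dr}{r^2},
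\end{equation}
where $A_{\mathbf v}$ is the operator of an action with feature $\mathbf v$.

\emph{Upper bound.} Fix a tilt and a list, and let $\mathbf v_t$ be the feature of $a_t$. Let $Z_t(r)$ be the operator with quadratic form $\xi\mapsto|\ip\xi{\widehat{f\rho}(r\mathbf v_t)}|^2$. By \eqref{eq:planch}, we must bound
\[\int_0^\infty\sum_t\tr(Z_t(r)P_t)\,\frac{dr}{r^2}.\]
Since $\widehat{f\rho}(r\mathbf v_t)=\EE[e^{irY}\bar f(Y)]=\EE[(e^{irY}-1)\bar f(Y)]$, we have $Z_t(r)\preceq\min\{1,dr^2\}J_{x_t,a_t}$.

For $r\le1$, the function $(e^{ir\ip{\mathbf v}w}-1)/r$ is within $1/T$ on $\Omega$ of a polynomial in $w$ of degree $C\Lambda$. So the real and imaginary parts of all the vectors $\widehat{f\rho}(r\mathbf v_t)/r$ lie within $1/T$ of one subspace of dimension $C\Lambda^d$. Lemma~\ref{lem:logdet}, applied to $Z_t(r)/(dr^2)$, shows that this range contributes at most $C\Lambda^{d+1}$.

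Now let $r\in[R,2R]$, where $R\ge1$ is a power of two. Cut the sphere into $O(R^{d-1})$ cells by a cubic grid of side $1/R$. On a cell containing $\mathbf v_0$, the function $e^{ir\ip{\mathbf v}w}$ is within $1/T$ of $e^{ir\ip{\mathbf v_0}w}$ times a polynomial of degree $C\Lambda$. By Lemma~\ref{lem:logdet}, the indices in any $q$ cells contribute at most $Cq\Lambda^{d+1}/R$ to the integral over $[R,2R]$. For $R\le R_*$, use all cells to get $C\Lambda^{d+1}R^{d-2}$.

For $R>R_*$, call a cell heavy if it contains more than $\sqrt{RT}$ of the $\mathbf v_t$. There are at most $\sqrt{T/R}$ heavy cells, and they contribute at most $C\Lambda^{d+1}\sqrt T R^{-3/2}$. For the other indices use $P_t\preceq I$. Their segments $\{r\mathbf v_t:R\le r\le2R\}$ meet each unit lattice cube $\mathsf Q$ in total length at most $C\sqrt{RT}$. Their contribution is therefore at most
\[CR^{-2}\sqrt{RT}\sum_{\mathsf Q}\sup_{\mathsf Q}\|\widehat{f\rho}\|^2\le C\sqrt TR^{-3/2}.\]
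The last step uses the Sobolev inequality on each cube and Plancherel's theorem, since $f\rho$ is supported in $\Omega$ and has $L^2$ norm at most $2$. As $\sqrt TR_*^{-3/2}=R_*^{d-2}$, summing over $R$ gives $\Gamma_T=\tilde O(R_*^{d-2})$.

\emph{Lower bound.} Take $\rho=1$ and $R=4R_*$. Let $\psi_0\ne0$ be smooth and supported in the unit ball. Let $\psi$ be the result of applying the Laplacian $d$ times to $\psi_0$, scaled so that $|\psi|\le1$. As coordinates of $f$, take at least $cR^d$ translates of $\psi(R\,\cdot)$, supported in disjoint balls of radius $1/R$ inside the centered ball of radius $1/4$. This is a tilt.

Let $\mathbf v$ be uniform on the sphere, and give both actions the feature $\mathbf v$. Write $\bar J=\EE J_{\mathbf v}$ and $\bar L=\EE B_{\mathbf v}^*B_{\mathbf v}$. For $u=\ip f\xi$ we have
\[cR^{-d}\|\xi\|^2\le\|u\|^2\le CR^{-d}\|\xi\|^2,\qquad\|\nabla u\|\le CR\|u\|.\]
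Also $|\hat u(y)|=(|y|/R)^{2d}|\hat u_0(y)|$ for a function $u_0$ with $\|u_0\|\le C\|u\|$.

Under $\nu$, the density of $\ip{\mathbf v}W$ is at least $c$ on $[-\frac14,\frac14]$, and the projection of $u$ is supported there. Plancherel's theorem and polar coordinates give
\[\ip\xi{\bar J\xi}\le C\int|\hat u(y)|^2|y|^{1-d}dy\le CR^{1-d}(\|u_0\|^2+\|u\|^2)\le CR^{1-2d}\|\xi\|^2,\]
where we split the integral at $|y|=R$. Thus $T\bar J\preceq CI$. At least half of the energy of $\hat u$ lies in $|y|\le CR$, so \eqref{eq:planch} gives
\begin{equation}\label{eq:Lbar}
\ip\xi{\bar L\xi}=c\int|\hat u(y)|^2|y|^{-1-d}dy\ge cR^{-1-d}\|u\|^2 .
\end{equation}
Thus $\tr\bar L\ge cR^{-1-d}$.

Draw $T$ such comparisons independently. Since $J_t\preceq I$, we have $P_t\succeq\frac12(I+\sum_{s\ne t}J_s)^{-1}$. Independence and operator convexity of the inverse give
\[\Gamma_T\ge\tfrac T2\tr\big(\bar L(I+T\bar J)^{-1}\big)\ge cTR^{-1-d}\ge cR_*^{d-2}.\]

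Finally, \eqref{eq:Lbar} holds for every $R\ge4$ on a space of dimension at least $cR^d$. So the $k$-th eigenvalue of $\EE A_{\mathbf v}^*A_{\mathbf v}$ is at least $ck^{-(d+1)/d}$. This operator is a norm limit of finite averages of design operators, so the hypothesis of Corollary~\ref{cor:eig} fails for $\gamma\le d/(d+1)$.
\end{proof}

\end{document}
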